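\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}

\title{Short Proofs of Sublinear Regret and Fast Nash Convergence\\ in Online Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a congestion game each player selects $k$ of $F$ shared facilities, so the action set can be exponentially large. Dong, Wu, Wang, Wang and Chen showed that the algorithm CongestEXP nevertheless has individual regret $O(kF\sqrt T)$ under semi-bandit feedback. They also showed that, under full information, it converges locally to a strict Nash equilibrium with a prefactor of only $2kF$. We give simpler, self-contained proofs of these theorems. The regret proof removes the central step of the earlier analyses, the bound on the second moment of the estimator, and uses only its mean. The convergence proofs use a count of single swaps and, for stochastic rewards, one maximal inequality with no union bound.
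\end{abstract}

\section{Introduction}

Congestion games describe agents who share resources whose value depends on how many agents use them \citep{rosenthal}. Drivers choosing roads are the standard example. When such a game is repeated with unknown rewards, a learning rule should serve each player well, as measured by regret. It should also settle quickly once play is near a strict Nash equilibrium. General results on both questions depend on the number of actions, which here can be $\binom Fk$.

\citet{dong} obtained both guarantees for one algorithm, CongestEXP, with $kF$ in place of the number of actions. Their regret proof takes the classical route: expand the exponential to second order, then bound the second moment of an importance-weighted estimator. Their convergence proofs compare the normalizing constant of the policy with a product of $k$ sums, and control the noise separately for every player and facility.

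In this paper, we show that these steps can be dropped. For regret, the total estimated loss $S$ of a round has mean at most $F$, and every action keeps at least a fraction $1-\eta S$ of its probability, where $\eta$ is the learning rate. Jensen's inequality then gives the theorem. For convergence, we track one number, the margin by which the equilibrium facilities lead the others. We recover all three theorems of \citet{dong} and their welfare corollary, for the same algorithm. The stochastic theorem holds under a weaker condition on the learning rates.

\section{Related works}

\paragraph{Learning in games}
\citet{cohen} proved that exponential weights converges locally to strict equilibria, with a prefactor linear in the number of actions. \citet{giannou} established the stability of strict equilibria for a wider class of regularized methods. Like \citet{dong}, we keep the outline of \citet{cohen}: start with a lead in the scores, control the noise by Doob's inequality, and show by induction that the lead grows.

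\paragraph{Learning in online congestion games}
\citet{cui} and \citet{panageas} gave polynomial bounds for reaching approximate equilibria under semi-bandit feedback, averaged over time. The paper of \citet{dong} was later merged into \citet{cevher}. More recently, \citet{michou} proved last-iterate convergence in symmetric games for a gradient method that also observes the loads. That result concerns a different algorithm and a possibly mixed equilibrium.

\paragraph{Combinatorial bandits and stability}
Written in terms of losses, the semi-bandit version of CongestEXP is the Exp2 algorithm of \citet{audibert}, which goes back to \citet{gyorgy}. The order of its regret already follows from the analysis of \citet{audibert}, the shortest earlier proof we know. That analysis rests on a second-moment bound.

The idea of comparing a policy with its successor through a multiplicative factor comes from \citet{kalai}. \citet{neubartok} and \citet{neu} use it for perturbed-leader algorithms in semi-bandits, and theirs are the arguments closest to ours. Our inequality~\eqref{eq:path} has the form of the pathwise bound of \citet{neu}. Their factor depends on the action, which again produces a quadratic term, and they bound that term by expanding over pairs of facilities. \citet{abernethy} use a factor common to all actions under full information, but turn to a bound with squared estimates for bandits. Our observation is that a common factor suffices in semi-bandits, provided it is allowed to be random.

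\section{Problem Formulation}

\subsection{Congestion game}
There are $n$ players and a set $\gF$ of $F$ facilities. The action set $\gA_i$ of player $i$ is a nonempty family of $k$-subsets of $\gF$. Under a joint action $a$, facility $f$ pays each of its users $r^f(a)\in[0,1]$, which depends only on their number. Player $i$ receives $r_i(a)=\sum_{f\in a_i}r^f(a)$. Functions of joint actions are extended by expectation to product policies $\omega=(\omega_i,\omega_{-i})$.

Let $v_i(f;\omega)$ be the expected payment of $f$ when player $i$ uses it and the others follow $\omega_{-i}$. These numbers form an array $v(\omega)\in[0,1]^{n\times F}$, and
\[
r_i(b,\omega_{-i})=\sum_{f\in b}v_i(f;\omega)\qquad(b\in\gA_i).
\]

\subsection{Nash equilibrium}
\begin{defn}[Strict Nash equilibrium]
A joint action $a^*$ is a strict Nash equilibrium if $r_i(a^*)>r_i(b,a^*_{-i})$ for every $i$ and every action $b\neq a_i^*$. We write $\omega_i^*$ for the point mass at $a_i^*$.
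\end{defn}

\subsection{Social welfare}
Put $W(a)=\sum_i r_i(a)$ and $\mathrm{OPT}=\max_a W(a)$.
\begin{defn}[Smooth game, \citealp{roughgarden}]
For $\mu>-1$, the game is $(\lambda,\mu)$-smooth if some joint action $a^\circ$ satisfies $\sum_i r_i(a_i^\circ,a_{-i})\ge\lambda\,\mathrm{OPT}-\mu W(a)$ for all $a$.
\end{defn}

\subsection{Online congestion game}
In round $t=0,1,\dots$ the players draw actions $a_i^t\sim\omega_i^t$, independently given the past. Facility $f$ returns a random reward $R^f(a^t)\in[0,1]$ whose mean, given the past and $a^t$, is $r^f(a^t)$. We write $\E_t$ for expectation given all rounds before $t$.

Under \emph{semi-bandit feedback}, player $i$ sees $R^f(a^t)$ for $f\in a_i^t$. Under \emph{full information}, the player sees, for every $f$, a $[0,1]$-valued unbiased sample of what using $f$ would pay against $a^t_{-i}$.

\begin{defn}[Individual regret]
\[
\mathrm{Regret}_i(T)=\max_{a\in\gA_i}\ \E\sum_{t<T}\big(r_i(a,\omega^t_{-i})-r_i(\omega^t)\big).
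\]
\end{defn}
\citet{dong} leave this expectation implicit in their definition and take it in their proof. The other players may choose their policies as arbitrary functions of the past. In particular, the worst fixed sequence of opposing policies is covered.

\section{Algorithm}

CongestEXP keeps a score $Y_i^t(f)$ for each player and facility. Given deterministic learning rates $\eta_t\ge0$, it plays and updates according to
\begin{equation}\label{eq:alg}
\omega_i^t(b)\propto\exp\Big(\sum_{f\in b}Y_i^t(f)\Big),\qquad
Y_i^{t+1}(f)=Y_i^t(f)+\eta_t\,\tilde y_i^t(f).
\end{equation}
Under semi-bandit feedback, $Y_i^0=0$ and
\begin{equation}\label{eq:est}
\tilde y_i^t(f)=1-\frac{\mathbb I\{f\in a_i^t\}\,(1-R^f(a^t))}{q_i^t(f)},\qquad
q_i^t(f)=\sum_{b\ni f}\omega_i^t(b).
\end{equation}
A player ignores any facility that lies in none of its actions. Under full information, $\tilde y_i^t(f)$ is the observed sample. Under \emph{expected-reward feedback}, it is $v_i(f;\omega^t)$ itself. In all three cases,
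\begin{equation}\label{eq:unbiased}
\E_t\,\tilde y_i^t(f)=v_i(f;\omega^t).
\end{equation}
For \eqref{eq:est}, this holds because, given the past, the event $f\in a_i^t$ has probability $q_i^t(f)$ and is independent of $a^t_{-i}$.

\section{Theoretical Results}

We state the results in the order in which they appear in \citet{dong}.

\subsection{Sublinear individual regret from first moments}

\begin{thm}\label{thm:regret}
Suppose player $i$ runs CongestEXP under semi-bandit feedback with any constant rate $\eta>0$. Then, however the others play,
\[
\mathrm{Regret}_i(T)\le\frac{\log|\gA_i|}{\eta}+\eta kFT .
\]
For $\eta=1/\sqrt T$, this is at most $(k+1)F\sqrt T=O(kF\sqrt T)$.
\end{thm}

\paragraph{Approximation to optimal welfare}
The usual smoothness argument \citep{roughgarden,syrgkanis} turns this into a welfare bound.

\begin{cor}\label{cor:welfare}
If all players of a $(\lambda,\mu)$-smooth game run CongestEXP under semi-bandit feedback with $\eta=1/\sqrt T$, then
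\[
\frac1T\,\E\sum_{t<T}W(\omega^t)\ge\frac{\lambda}{1+\mu}\mathrm{OPT}-\frac{n(k+1)F}{(1+\mu)\sqrt T}.
\]
\end{cor}

\paragraph{Technical highlight of Theorem \ref{thm:regret}}
Under full information, if the losses lie in $[0,S]$ and the learner loses $c$ in a round, that round costs exponential weights about $\eta Sc$ in regret \citep{freund}. This seems useless for importance-weighted losses, which have no uniform bound. But we may take $S$ to be the sum of the current round's loss estimates. Then $\E S\le F$, while $c\le k$ on every sample path. Hence $\E[\eta Sc]\le\eta kF$, and no estimate is ever squared. The price is a factor of two in this term compared with the sharpest second-order calculation. The bound is still no larger than that of \citet{dong}. Appendix~\ref{app:regret} gives the complete proof.

\subsection{Fast convergence to strict Nash equilibrium from single swaps}

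Let $a^*$ be a strict Nash equilibrium, and let all players run CongestEXP. As in both convergence proofs of \citet{dong}, every $k$-subset of $\gF$ is now an action. We take $1\le k<F$, since otherwise there is only one action. Define the \emph{margin} of an array $Y\in\mathbb R^{n\times F}$ by
\[
m(Y)=\min\big\{Y_i(g)-Y_i(f):\ i\in[n],\ g\in a_i^*,\ f\notin a_i^*\big\}.
\]
As a minimum of linear forms, it satisfies $m(Y+sY')\ge m(Y)+s\,m(Y')$ for $s\ge0$. Strictness gives $\gamma:=m(v(\omega^*))\in(0,1]$. Write $\omega[Y]$ for the joint policy that \eqref{eq:alg} assigns to the scores $Y$.

\citet{dong} work with two sets of policies, indexed by $M,\epsilon>0$. On $U_M$, the total score of each $a_i^*$ leads that of every other action by at least $M$. Since every other action arises from $a_i^*$ by disjoint swaps, this means $m(Y)\ge M$. On the neighborhood $U_\epsilon$, the expected reward of each $a_i^*$ leads by at least $\epsilon$, so $m(v(\omega))\ge\epsilon$. Both of their proofs take $M$ large enough that $U_M\subseteq U_\epsilon$, which gives
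\begin{equation}\label{eq:H}
m(Y)\ge M\quad\Longrightarrow\quad m\big(v(\omega[Y])\big)\ge\epsilon. \tag{H}
\end{equation}
We prove the theorems for every pair $\epsilon,M>0$ satisfying \eqref{eq:H}. By Lemma~\ref{lem:H}, these pairs include a game-dependent $\epsilon$ together with every $M\ge|\log(\epsilon/(2kF))|$, which is the form of the original statements.

\begin{thm}\label{thm:nash}
Let $\epsilon,M>0$ satisfy \eqref{eq:H}, and let $m(Y^0)\ge M$. Under expected-reward feedback with a constant rate $\eta>0$, for all $i$ and $t$,
\[
\|\omega_i^t-\omega_i^*\|_1\le 2k(F-k)\exp(-M-\eta\epsilon t).
\]
\end{thm}

\begin{rem}
Our scores include the learning rate, as in \citet{cohen}. The displayed definition of $U_M$ in \citet{dong} omits this factor, but the recursions in their proofs include it, and we follow the recursions.
\end{rem}

The size of the action set is handled by a double count, of the kind known in combinatorics as a switching argument.

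\begin{lem}\label{lem:swap}
If $\omega=\omega[Y]$, then for every $i$,
\[
\tfrac12\|\omega_i-\omega_i^*\|_1=\sum_{b\ne a_i^*}\omega_i(b)\le k(F-k)\,e^{-m(Y)}.
\]
\end{lem}
\begin{proof}
For each $b\ne a_i^*$, form $b'$ by swapping one facility of $b\setminus a_i^*$ for one of $a_i^*\setminus b$. Then $\omega_i(b)\le e^{-m(Y)}\omega_i(b')$. An action is one swap away from exactly $k(F-k)$ others, so it occurs as $b'$ at most that many times. Sum over $b$.
\end{proof}

\begin{lem}\label{lem:H}
Condition \eqref{eq:H} holds whenever $\epsilon+2(n-1)kFe^{-M}\le\gamma$. In particular, it holds for any $\epsilon<\gamma$ once $M$ is large, and for $\epsilon=\gamma/n$ with any $M\ge|\log(\epsilon/(2kF))|$.
\end{lem}
\begin{proof}
Let $m(Y)\ge M$. By Lemma~\ref{lem:swap}, some opponent of player $i$ departs from $a^*$ with probability at most $\rho=(n-1)kFe^{-M}$. Each entry of $v(\omega[Y])$ is therefore within $\rho$ of the same entry of $v(\omega^*)$, so $m(v(\omega[Y]))\ge\gamma-2\rho\ge\epsilon$. In the last case, $2\rho\le(n-1)\epsilon=\gamma-\epsilon$.
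\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
If $m(Y^t)\ge M$, then \eqref{eq:H} gives
\[
m(Y^{t+1})\ge m(Y^t)+\eta\,m(v(\omega^t))\ge m(Y^t)+\eta\epsilon .
\]
By induction, $m(Y^t)\ge M+\eta\epsilon t$. Apply Lemma~\ref{lem:swap}.
\end{proof}

With stochastic rewards, the same induction works as long as the accumulated noise, viewed as a single vector, stays in a Euclidean ball.

\begin{thm}\label{thm:stoc}
Let $\epsilon,M>0$ satisfy \eqref{eq:H}, let $m(Y^0)\ge2M$, and let $\delta\in(0,1)$. Under full information with stochastic rewards, suppose that $\sum_{t\ge0}\eta_t^2\le\delta M^2/(2nF)$. Then, with probability at least $1-\delta$, simultaneously for all $i$ and $t$,
\[
\|\omega_i^t-\omega_i^*\|_1\le 2k(F-k)\exp\Big(-M-\epsilon\sum_{j=0}^t\eta_j\Big).
\]
\end{thm}

The original statement requires $\sum_t\eta_t^2\le\delta M^2/(8kn(F-1))$, a threshold smaller than ours by a factor of at least $2k$. Taking $\eta_t=\beta(t+1)^{-\alpha}$, with $\alpha\in(1/2,1)$ and $\beta>0$ small enough, gives the rate $O\big(kF\exp(-\frac{\epsilon\beta}{1-\alpha}t^{1-\alpha})\big)$.

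\section{Conclusion}

This paper gave short proofs of the regret, welfare and convergence guarantees of CongestEXP. The regret bound needs only that the loss estimates are nonnegative and unbiased, and that their average under the current policy is at most $k$. The convergence bounds rest on the fact that each action has $k(F-k)$ neighbors under single swaps.

As in the original work, the convergence results are local and assume full information. Our noise bound uses bounded observations, so it does not apply to the estimator \eqref{eq:est}. A semi-bandit version would need a further argument.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

\begin{proof}
Let $x_t(f)=1-\tilde y_i^t(f)\ge0$ be the estimated loss of $f$. Put $x_t(b)=\sum_{f\in b}x_t(f)$ and $S_t=\sum_f x_t(f)$. By \eqref{eq:est}, the average estimated loss under the current policy is
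\[
c_t:=\sum_b\omega_i^t(b)\,x_t(b)=\sum_f q_i^t(f)\,x_t(f)\le|a_i^t|=k .
\]
All actions have size $k$, so the update \eqref{eq:alg} reads $\omega_i^{t+1}(b)=\omega_i^t(b)\,e^{u_t-\eta x_t(b)}$, where the normalizing term $u_t$ is nonnegative because $x_t\ge0$. Since $x_t(b)\le S_t$, it follows that $\omega_i^{t+1}(b)\ge(1-\eta S_t)\,\omega_i^t(b)$ for every $b$. Jensen's inequality now gives
\[
u_t=\log\sum_b\omega_i^{t+1}(b)\,e^{\eta x_t(b)}
\ \ge\ \eta\sum_b\omega_i^{t+1}(b)\,x_t(b)
\ \ge\ \eta(1-\eta S_t)\,c_t
\ \ge\ \eta c_t-\eta^2kS_t .
\]
For any action $a$ we have $1\ge\omega_i^T(a)=|\gA_i|^{-1}\exp\sum_{t<T}(u_t-\eta x_t(a))$, and therefore
\begin{equation}\label{eq:path}
\sum_{t<T}\big(c_t-x_t(a)\big)\le\frac{\log|\gA_i|}{\eta}+\eta k\sum_{t<T}S_t .
\end{equation}
By \eqref{eq:unbiased}, $\E_t[c_t-x_t(a)]=r_i(a,\omega^t_{-i})-r_i(\omega^t)$ and $\E_tS_t\le F$. Taking expectations proves the first claim. The second follows from $|\gA_i|\le2^F$.
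\end{proof}

\section{Proof of Corollary \ref{cor:welfare}}

\begin{proof}
Apply Theorem~\ref{thm:regret} to each player $i$ with the comparator $a_i^\circ$, and sum over $i$. Smoothness, averaged over $a\sim\omega^t$, gives
\[
\E\sum_{t<T}W(\omega^t)\ge\lambda T\,\mathrm{OPT}-\mu\,\E\sum_{t<T}W(\omega^t)-n(k+1)F\sqrt T .
\]
Rearrange and divide by $(1+\mu)T$.
\end{proof}

\section{Proof of Theorem \ref{thm:stoc}}

We use Doob's maximal inequality: a nonnegative submartingale $(X_t)$ satisfies $\mathbb P(\sup_tX_t>c)\le\sup_t\E X_t/c$ for every $c>0$.

\begin{proof}
Write $Y^t=Y^0+\sum_{j<t}\eta_jv(\omega^j)+N^t$. By \eqref{eq:unbiased}, $N^t=\sum_{j<t}\eta_j(\tilde y^j-v(\omega^j))$ is a martingale in $\mathbb R^{nF}$. Its increments are orthogonal, and a $[0,1]$-valued variable has variance at most $1/4$, so
\[
\E\|N^t\|_2^2\le\frac{nF}{4}\sum_{j<t}\eta_j^2\le\frac{\delta M^2}{8}.
\]
Apply Doob's inequality to $\|N^t\|_2^2$ with $c=M^2/8$. With probability at least $1-\delta$, every $t$ satisfies
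\[
m(N^t)\ge-\sqrt2\,\|N^t\|_2\ge-M/2 .
\]
On this event, if $m(Y^j)\ge M$ for all $j<t$, then \eqref{eq:H} gives
\[
m(Y^t)\ \ge\ 2M+\epsilon\sum_{j<t}\eta_j-\frac M2\ \ge\ M+\epsilon\sum_{j=0}^t\eta_j .
\]
The last step uses $\epsilon\le m(v(\omega^0))\le1$ and $\eta_t^2\le\delta M^2/(2nF)\le M^2/4$. By induction, the display holds for all $t$. Apply Lemma~\ref{lem:swap}.
\end{proof}

\end{document}
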